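\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathrsfs,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\Z{\mathbb{Z}}\def\N{\mathbb{N}}\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\kk{\Bbbk}
\def\T{\mathscr{T}}\def\A{\mathscr{A}}\def\E{\mathscr{E}}\def\W{\mathscr{W}}
\def\supp{\operatorname{supp}}\def\diag{\operatorname{diag}}\def\Id{\mathrm{Id}}

\begin{document}

\title{Classifying Exact Polynomial Reductions of Generic Term-Sparse Dynamical Systems with Nonlinear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse moment-SOS methods reduce a dynamical system without loss by passing to subsystems or by factoring out sign symmetries. We ask whether a sparsity pattern can hide any other reduction. We consider polynomial systems with prescribed monomials and algebraically independent coefficients. We assume that there are no constant terms, that the $i$-th equation contains the linear term $x_i$, and that every other term drives or contains a state lying on a nonlinear feedback loop. For such systems we prove that the iterated Lie derivatives of arbitrary polynomials generate the same field as the monomials occurring in them. Hence, outside a hypersurface of states, every exact polynomial reduction is a projection onto a subsystem followed by a quotient by diagonal symmetries. If the reduction respects a compact constraint set with nonempty interior, only sign symmetries remain. For strongly connected systems, the rank of an integer matrix decides whether the dimension can be lowered.
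\end{abstract}

\section{Introduction}\label{intro}

Moment-sum-of-squares (moment-SOS) relaxations approximate regions of attraction \cite{HK}, maximum positively invariant (MPI) sets \cite{KHJ} and extreme events \cite{FG} of polynomial systems. Their size grows quickly with the number of states, so it pays to replace the system by a simpler one before relaxing it.

Two such replacements can be read off the equations. Schlosser and Korda \cite{SK} project onto subsystems, which are sets of states that evolve independently of the others. Wang, Schlosser, Korda and Magron \cite{WSKM}, building on \cite{TSSOS}, track the monomials that the Liouville operator produces from the data. They relate this iteration to the sign symmetries of the system and show that imposing these symmetries costs no accuracy.

Both procedures ignore the values of the coefficients, and therefore all cancellations. A polynomial tuned to the vector field may obey a closed equation that neither procedure detects. In the Lorenz system this happens for special parameters, and in linear systems it happens for all parameters. The question is whether a nonlinear sparsity pattern can force hidden reductions of this kind. We show that it cannot, for the patterns described below.

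The closest static result is due to Esterov \cite{Esterov}; see also \cite{BRSY}. A generic sparse system of polynomial \emph{equations} has full symmetric Galois group unless it is triangular or factors through a monomial map. Our theorem is an analogue for vector fields, with a different proof. The closest dynamical result is due to Jaoui \cite{Jaoui}. A generic \emph{dense} vector field of degree and dimension at least two is strongly minimal, so no nonconstant rational reduction lowers its dimension. That result covers more maps than ours, but it needs every monomial to be present and does not settle finite-to-one reductions. Particular sparse families, such as the planar Lotka--Volterra system, have been treated individually \cite{DN}. Linear reductions are studied in \cite{CLUE,ERSW}, and reductions by scalings in \cite{HL}. Observability has been related to the dependency graph in \cite{LSB} and, for generic smooth vector fields, in \cite{Joly}. In our setting only finitely many coefficients are generic, and the output may be chosen after they are known.

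We work with systems that have no constant terms, have a linear term $x_i$ in the $i$-th equation, and have algebraically independent coefficients. Our contributions are as follows. (1) Under a feedback condition, which holds for every strongly connected nonlinear system, the Lie derivatives of any polynomials generate a field of monomials determined by the supports alone (Theorem~\ref{main}). (2) Under the same condition, we determine the generic fibers of all exact polynomial reductions (Corollaries~\ref{fibers} and~\ref{constraint}). (3) For strongly connected systems, we give a necessary and sufficient rank condition for a reduction of the dimension (Corollary~\ref{rank}).

Section~\ref{pre} collects notation and facts on valuations. Section~\ref{class} states and proves the classification. Section~\ref{examples} applies it to sparsity patterns from \cite{WSKM} and examines the hypotheses. Section~\ref{con} concludes.

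\section{Notation and preliminaries}\label{pre}

Let $[n]=\{1,\ldots,n\}$, let $e_1,\ldots,e_n$ be the unit vectors, and put $|m|=\sum_i m_i$ for $m\in\N^n$. The coefficient of exponent $m$ in a polynomial or power series $g$ is $[g]_m$, and $\supp(g)=\{m:[g]_m\ne0\}$. A \emph{lattice} is a subgroup $\Lambda\subseteq\Z^n$ of any rank. We put
\[
I(\Lambda)=\{i: m_i\neq0\text{ for some }m\in\Lambda\}.
\]
For a field $k$, we write $k[\Lambda]$ for the span of the $x^m$ with $m\in\Lambda\cap\N^n$, and $k(\Lambda)$ for the field generated by the $x^m$ with $m\in\Lambda$.

Valuations are additive and real valued. An element $g$ is \emph{integral} if $v(g)\ge0$, and $g\equiv g'$ means $v(g-g')>0$. We use the fundamental equality of valuation theory.

\begin{theorem}[{\cite[Section 3.3]{EP}}]\label{fund}
Let $F/K$ be a finite extension and let $v$ be a valuation of $K$ of residue characteristic zero. Then $[F:K]$ is the sum, over the extensions of $v$ to $F$, of the ramification index times the residue degree.
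\end{theorem}

In the next two lemmas, $(F,v)$ contains a trivially valued field $\kk$ of characteristic zero that maps onto its residue field. Derivations are $\kk$-linear. A derivation $\partial$ is \emph{bounded} if $v(\partial g)\ge v(g)$ for all $g$. The first lemma is standard.

\begin{lemma}\label{extend}
Let $\kk\subseteq K\subseteq F$ with $F/K$ finite. A derivation $\partial$ of $F$ that preserves $K$ and is bounded on $K$ is bounded on $F$.
\end{lemma}
\begin{IEEEproof}
Extend $\partial$ by continuity to the completion $\widehat K$, and then to its finite extension $\widehat F$. The result agrees with $\partial$ on $F$, because $F/K$ is algebraic. By Theorem~\ref{fund}, $[\widehat F:\widehat K]$ equals the ramification index $e$.

Every $g\in F^*$ satisfies $g^e=u(1+\epsilon)$ with $u\in K$ and $\epsilon\equiv0$, and $1+\epsilon$ has an $e$-th root in $\widehat F$. So $\widehat F$ has a basis $g_1,\ldots,g_e$ over $\widehat K$ with $g_j^e\in K$ and with values distinct modulo $v(K^*)$. Then $v(\sum_j u_jg_j)=\min_j v(u_jg_j)$ for $u_j\in\widehat K$, and each $\partial g_j/g_j$ is integral. The claim follows from the product rule.
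\end{IEEEproof}

The second lemma uses the Gauss valuation on differential operators \cite[Chapter 6]{Kedlaya} and, in the spirit of \cite{SaKa}, the Dieudonn\'e determinant \cite{Dieudonne}. For a skew field $\mathbb D$, this determinant is a homomorphism from $\mathrm{GL}_r(\mathbb D)$ to the abelianization of $\mathbb D^*$. It is trivial on elementary matrices and sends a diagonal matrix to the product of its entries.

\begin{lemma}\label{det}
Let $L$ be a bounded derivation of $F$. Let $J,J',Z,T$ be $r\times r$ matrices over $F$, with $Z$ invertible, $T$ invertible and diagonal, and $JZ=L(Z)+ZJ'$. Suppose that $J'$, $T^{-1}$ and $T^{-1}J$ have integral entries. If the reduction of $\xi T^{-1}-T^{-1}J$ has nonzero determinant in the polynomial ring $\kk[\xi]$, then $v(\det T)=0$.
\end{lemma}
\begin{IEEEproof}
Let $F[D]$ be the ring of differential operators with $Dg=gD+Lg$, and put $v(\sum_k g_kD^k)=\min_kv(g_k)$. Since $L$ is bounded, $v(AB)\ge v(A)+v(B)$. If $k$ and $l$ are the largest indices attaining the minima for $A$ and $B$, the coefficient of $D^{k+l}$ in $AB$ gives equality. So $v$ extends to a valuation of the Ore skew field of fractions $\mathbb D$. Its residue skew field contains $\kk(\xi)$, where $\xi$ is the class of $D$.

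Composing the Dieudonn\'e determinant with $v$ gives a homomorphism $\delta:\mathrm{GL}_r(\mathbb D)\to\R$. An integral matrix with invertible reduction is invertible and has $\delta=0$, by Gaussian elimination with pivots of value zero. This applies to $D-J'$ and to $T^{-1}(D-J)$. Since $(D-J)Z=Z(D-J')$, we obtain $v(\det T)=\delta(D-J)=\delta(D-J')=0$.
\end{IEEEproof}

\section{Classifying exact reductions}\label{class}

A \emph{pattern} is a finite set $\T$ of \emph{terms} $\tau=(i,\alpha)$, with $i\in[n]$ and $\alpha\in\N^n\setminus\{0,e_i\}$. We call $i(\tau)=i$ the \emph{row} of $\tau$ and $a_\tau=\alpha-e_i$ its \emph{shift}. The associated system is
\begin{equation}\label{dyn}
\dot x_i=f_i(x)=\lambda_ix_i+\sum_{\tau=(i,\alpha)\in\T}c_\tau x^\alpha,\qquad i\in[n].
\end{equation}
It is \emph{generic} if the $\lambda_i$ and $c_\tau$ are algebraically independent over $\Q$. This holds for Lebesgue almost all coefficients. The Liouville operator $Lh=\nabla h\cdot f$ acts by
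\begin{equation}\label{Lmon}
Lx^m=(\lambda\cdot m)x^m+\sum_{\tau}m_{i(\tau)}c_\tau x^{m+a_\tau}.
\end{equation}

The \emph{dependency graph} has an arc $i\to j$ for each term $(i,\alpha)$ with $\alpha_j>0$; loops are allowed. The term and its arcs are \emph{nonlinear} if $|\alpha|\ge2$. A \emph{subsystem} is a set of states that no arc leaves.

\begin{definition}
A state is \emph{recurrent} if it lies on a closed walk containing a nonlinear arc. The pattern satisfies the \emph{feedback condition} if, for every term $(i,\alpha)$, either $i$ or some $j$ with $\alpha_j>0$ is recurrent.
\end{definition}

\begin{definition}
A lattice $\Lambda$ is \emph{closed} if $a_\tau\in\Lambda$ whenever $i(\tau)\in I(\Lambda)$. For a set $P$ of polynomials, $\Lambda(P)$ is the smallest closed lattice containing their supports.
\end{definition}

If $\Lambda$ is closed, then $I(\Lambda)$ is a subsystem, and $L$ preserves $\C[\Lambda]$ by \eqref{Lmon}. The lattice $\Lambda(P)$ is generated by the supports of $P$ and by the shifts in all rows reachable from a variable of $P$.

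\begin{example}\label{lorenz}
The Lorenz system is
\[
\dot x_1=\sigma(x_2-x_1),\qquad \dot x_2=x_1(\varrho-x_3)-x_2,\qquad \dot x_3=x_1x_2-bx_3.
\]
All its states are recurrent, and its shifts generate $\Lambda_0=\{m:m_1+m_2\text{ even}\}$. The closed lattices are $\{0\}$, $\Lambda_0$ and $\Z^3$.
\end{example}

\begin{theorem}\label{main}
Let $k=\R$ or $\C$. Let \eqref{dyn} be a generic system over $k$ whose pattern satisfies the feedback condition. Then, for every finite set $P\subseteq k[x]$,
\begin{equation}\label{eq:main}
k\bigl(L^jp:\ p\in P,\ j\ge0\bigr)=k(\Lambda(P)).
\end{equation}
In particular, every monomial that occurs in some $L^jp$ is a rational function of these Lie derivatives.
\end{theorem}

No genericity is required of $P$, whose coefficients may depend on those of $f$. The proof has three parts. We first attach a lattice to $P$ in linearizing coordinates. We then use the poles of these coordinates at resonances to show that the lattice is closed. This gives \eqref{eq:main} up to a finite extension, whose degree we compute with valuations.

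\vspace{1em}
\noindent{\bf Formal linearization.}
The inclusion $\subseteq$ in \eqref{eq:main} is clear. Adjoining $\sqrt{-1}$ does not change the degree of this extension when $k=\R$, so we may take $k=\C$.

Regard $\lambda$ and $c$ as indeterminates, and let $\Omega$ be an algebraic closure of the fraction field of $\R(\lambda)[[c]]$. Both $\C$ and $\Omega$ are algebraically closed, of characteristic zero, and have the cardinality of the continuum. So some field isomorphism $\C\to\Omega$ sends the given coefficients to these indeterminates. We may therefore work over $\Omega$. Let $\A\subseteq\Omega[x]$ be the unital $\Omega$-algebra generated by all $L^jp$.

A \emph{$j$-tree} is a finite rooted tree with vertices labelled by states and root labelled $j$. Each internal vertex labelled $i$ carries a term $(i,\alpha)$ and has $\alpha_l$ children labelled $l$, for every $l$. Children are ordered, with labels nondecreasing. A single vertex is a tree. The \emph{yield} $m\in\N^n$ counts the leaves by label; it equals $e_j$ plus the sum of the shifts of the terms used. Let $N(j,m)\le\infty$ be the least number of internal vertices in a $j$-tree of yield $m$. Trees attaining it are \emph{minimal}, and subtrees of minimal trees are minimal. The next lemma is Poincar\'e's formal linearization, with a tree expansion of the usual kind (cf.\ \cite{Ecalle}).

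\begin{lemma}\label{lin}
There are unique $\mu_j\in\R(\lambda)[[c]]$ and series $\psi_j=\sum_{m\ne0}\psi_{j,m}y^m$ over $\R(\lambda)[[c]]$ with $\psi_{j,e_j}=1$ and
\begin{equation}\label{rec}
(\mu\cdot m-\lambda_j)\psi_{j,m}=\sum_{\tau=(j,\alpha)}c_\tau[\psi^\alpha]_m .
\end{equation}
At $c=0$ we have $\mu=\lambda$ and $\psi=y$. Moreover:
\begin{enumerate}
\item[(a)] Every monomial $\prod_\tau c_\tau^{k_\tau}$ of $\psi_{j,m}$ satisfies $\sum_\tau k_\tau a_\tau=m-e_j$.
\item[(b)] The series $\psi_{j,m}$ has no part of degree less than $N(j,m)$ in $c$. Its part of degree $N(j,m)$ is
\begin{equation}\label{tree}
\sum_{\text{minimal trees}}\ \prod_{u\text{ internal}}\frac{c_{\tau(u)}}{\lambda\cdot m(u)-\lambda_{j(u)}},
\end{equation}
where $\tau(u)$ and $j(u)$ are the term and label of $u$, and $m(u)$ is the yield of its subtree.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Argue by induction on the degree $d$ in $c$. The degree-$d$ part of the right side of \eqref{rec} involves only parts of $\psi$ of lower degree. For $m=e_j$ it determines the degree-$d$ part of $\mu_j$. For $m\neq e_j$ it determines that of $\psi_{j,m}$, since $\lambda\cdot m-\lambda_j\ne0$. The same induction proves (a), together with the identity $\sum_\tau k_\tau a_\tau=0$ for the monomials of $\mu_j$.

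For (b), let $m\ne e_j$ and $d\le N(j,m)$. By induction, a nonzero contribution of degree $d$ to the right side gives a $j$-tree of yield $m$ with at most $d$ internal vertices. So $d=N(j,m)$, and each factor contributes the sum over its own minimal trees. Dividing by $\lambda\cdot m-\lambda_j$ gives \eqref{tree}.
\end{IEEEproof}

Write $\hat h=h\circ\psi$. The matrix $Q=(\psi_{j,e_l})_{j,l}$ is invertible, so $h\mapsto\hat h$ is an isomorphism $\Omega[[x]]\to\Omega[[y]]$. By \eqref{rec},
\begin{equation}\label{diag}
[\widehat{Lh}]_m=(\mu\cdot m)[\hat h]_m .
\end{equation}
Let $\E=\bigcup_{h\in\A}\supp(\hat h)$. Let $\Lambda$ be the lattice generated by $\E$, let $r$ be its rank, and put $I=I(\Lambda)$.

Given $m\in\E$, choose $h\in\A$ with $[\hat h]_m=1$. For $N\ge|m|$ put
\[
h_N=\prod_{|m'|\le N,\ m'\ne m}\frac{L-\mu\cdot m'}{\mu\cdot(m-m')}\;h\ \in\A .
\]
By \eqref{diag}, there are units $u_{N,m'}$ of $\R(\lambda)[[c]]$ such that
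\begin{equation}\label{sep}
\hat h_N=y^m+\sum_{|m'|>N}u_{N,m'}[\hat h]_{m'}\,y^{m'} .
\end{equation}
Apply this to $r$ linearly independent vectors of $\E$. Comparing lowest-degree parts shows that $\A$ contains $r$ algebraically independent elements.

\vspace{1em}
\noindent{\bf The lattice is closed.}
We begin with the terms of $f_i$ that are divisible by $x_i$.

\begin{lemma}\label{self}
If $\tau=(i,\alpha)$ with $i\in I$ and $\alpha_i\ge1$, then $a_\tau\in\Lambda$.
\end{lemma}
\begin{IEEEproof}
Put $a=a_\tau\in\N^n\setminus\{0\}$. The polynomials $h$ of degree at most $N$ with $\supp(\hat h)\subseteq\Lambda$ form the kernel of the matrix $([\psi^\beta]_m)_{m\notin\Lambda,\,|\beta|\le N}$. They include those in $\A$. So the kernel has dimension at least $\epsilon N^r$, for some fixed $\epsilon>0$.

Set $c_\sigma=0$ for all $\sigma\ne\tau$, and denote the resulting objects by $\psi^\circ$ and $L^\circ$. The rank of the matrix cannot increase. Hence the same dimension bound holds for
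\[
V=\{h\in\Omega[x]:\supp(h\circ\psi^\circ)\subseteq\Lambda\}.
\]
We have $\psi^\circ_j=y_j$ for $j\ne i$, and $\supp(\psi_i^\circ)\subseteq e_i+\N a$. If no element of $V$ involved $x_i$, then $V$ would be supported in the lattice $\Lambda\cap\{m_i=0\}$ of rank $r-1$. This contradicts the dimension bound.

The space $V$ is preserved by $L^\circ$, and by taking the part of a polynomial supported in one coset of $\Z a$. So it contains an $h$ supported in $\{\beta-k_0a,\ldots,\beta-a,\beta\}$ with $[h]_\beta\ne0$ and $\beta_i>0$. By \eqref{Lmon}, the highest exponent of $(L^\circ)^kh$ is $\beta+ka$. The span of these polynomials for $0\le k\le N$ has dimension $N+1$, so its nonzero elements have $N+1$ different lowest exponents.

Substituting $\psi^\circ$ preserves the lowest exponent, so all these exponents lie in $\Lambda$. They lie among $N+k_0+1$ consecutive points of $\beta+\Z a$. For $N>k_0$, two of them differ by $a$.
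\end{IEEEproof}

The other terms are detected by resonances. A \emph{block} is a strongly connected component of the graph on $[n]$ formed by the linear arcs. Call $m$ \emph{$i$-admissible} if it is the yield of an $i$-tree, $m_i=0$, $|m|\ge2$, and each block contains at most one $j$ with $m_j>0$.

\begin{lemma}\label{pole}
If $m$ is $i$-admissible, then some coefficient of $\psi_{i,m}\in\R(\lambda)[[c]]$ has a pole along the hyperplane $\lambda\cdot m=\lambda_i$.
\end{lemma}
\begin{IEEEproof}
Let $C=\{j:m_j>0\}$. Reachability along linear arcs is a partial order on $C$. Choose numbers $\lambda_j\in[1,2)$, $j\in C$, with $\lambda_j<\lambda_l$ whenever $l\ne j$ is reachable from $j$ in this way. Put $\lambda_i=\lambda\cdot m$, and put $\lambda_j=0$ for the remaining $j$. Put $c_\tau=-1$ in row $i$ and $c_\tau=1$ in the other rows.

Consider a minimal $i$-tree of yield $m$. We claim that every internal vertex $u$ other than the root contributes a positive factor to \eqref{tree}. Let $j$ be the label of $u$.
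\begin{itemize}
\item If $j=i$, then $m(u)\le m$, and $m(u)\ne m$ by minimality. The numerator and denominator are both negative.
\item If $j\notin C\cup\{i\}$, the denominator is at least $1$.
\item If $j\in C$ and $|m(u)|\ge2$, the denominator is at least $2-\lambda_j>0$.
\item If $j\in C$ and $m(u)=e_l$, the subtree of $u$ is a path of linear arcs ending at $l\in C$. Minimality gives $l\ne j$, so $\lambda_l-\lambda_j>0$.
\end{itemize}
The root has denominator $\lambda\cdot m-\lambda_i$. So the product of \eqref{tree} with $\lambda\cdot m-\lambda_i$ is regular and strictly negative at a point of the hyperplane.
\end{IEEEproof}

\begin{lemma}\label{almost}
If $i\in I$, then $m-e_i\in\Lambda$ for all but finitely many $i$-admissible $m$.
\end{lemma}
\begin{IEEEproof}
Let $\Delta=\prod_{j<l}(\lambda_j-\lambda_l)$ and $B_0=\R[\lambda,\Delta^{-1}][[c]]$. The equations \eqref{rec} of degree one in $y$ show that $\mu$, $Q$ and $Q^{-1}$ have entries in $B_0$, and that $Q$ diagonalizes the linear part of $f$. The series $\zeta=Q^{-1}\psi$ therefore has linear part $y$ and satisfies
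\begin{equation}\label{zeta}
(\mu\cdot m'-\mu_l)\zeta_{l,m'}=\rho_{l,m'}\qquad(|m'|\ge2).
\end{equation}
Here $\rho_{l,m'}$ is a polynomial over $B_0$ in the coefficients of $\zeta$ of degree less than $|m'|$. In particular, all coefficients of $\zeta$ lie in the fraction field of $B_0$.

Choose $\beta\in\E$ with $\beta_i>0$. In the coordinates $z=Q^{-1}x$, equation \eqref{sep} gives a polynomial $z^\beta+(\text{higher degree})$ whose composition with $\zeta$ is supported in $\Lambda$. This support condition is a linear system over the fraction field of $B_0$. Solving it over that field and clearing denominators, we obtain
\[
h=sz^\beta+(\text{higher degree})\in B_0[z],\qquad s\ne0,\qquad \supp(h\circ\zeta)\subseteq\Lambda.
\]

Let $m$ be $i$-admissible and put $\kappa=m-e_i$. Since $\kappa_i=-1$, different $m$ give different hyperplanes $\lambda\cdot\kappa=0$. Discard the finitely many $m$ for which the lowest homogeneous part of $s$ in $c$ vanishes on this hyperplane.

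Let $\mathcal O$ be the localization of $\R[\lambda]$ at the prime ideal $(\lambda\cdot\kappa)$, and let $B=\mathcal O[[c]]$. The entries of $\kappa$ have positive sum, so $B_0\subseteq B$. The ring $B$ is regular local, and $\varpi=\mu\cdot\kappa$ together with the $c_\tau$ is a regular system of parameters. Thus $\varpi$ is prime. Our choice of $m$ gives $s\notin\varpi B$.

The factor $\mu\cdot(m'-e_l)$ in \eqref{zeta} is a unit of $B$ unless $m'-e_l=q\kappa$ for some $q$. In that case, summing the entries gives $q>0$, and the $i$-th entry shows that $q$ is an integer at most $1$. Hence $(l,m')=(i,m)$. It follows that $\rho_{i,m}\in B$, and that every $\zeta_{l,m'}$ with $|m'|\le|m|$ and $(l,m')\ne(i,m)$ lies in $B$. Counting degrees gives
\[
[h\circ\zeta]_{\beta+\kappa}\in s\beta_i\,\zeta_{i,m}+B .
\]
If $\kappa\notin\Lambda$, the left side is zero, so $\varpi$ divides $s\rho_{i,m}$. Then $\varpi$ divides $\rho_{i,m}$, and $\zeta_{i,m}\in B$. This gives $\psi_{i,m}=\sum_lQ_{il}\zeta_{l,m}\in B$, which contradicts Lemma~\ref{pole}.
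\end{IEEEproof}

\begin{proposition}\label{closed}
We have $\Lambda=\Lambda(P)$. A polynomial $h$ is supported in $\Lambda$ if and only if $\hat h$ is.
\end{proposition}
\begin{IEEEproof}
We first show that $\Lambda$ is closed. By Lemma~\ref{self}, it suffices to consider a term $\tau=(i,\alpha)$ with $i\in I$ and $\alpha_i=0$.

Let $j$ be any recurrent state. Following a closed walk with a nonlinear arc produces a $j$-tree of yield $e_j+\gamma$, where $\gamma\in\N^n\setminus\{0\}$. Stacking $k$ copies produces the yield $e_j+k\gamma$. We deduce that there is a vector $\delta\in\N^n\setminus\{0\}$ with $\delta_i=0$ such that every $\alpha+k\delta$, $k\in\N$, is the yield of an $i$-tree.
\begin{itemize}
\item If $i$ is recurrent, take $j=i$ and expand every leaf labelled $i$ by $\tau$. This gives $\delta=\gamma+\gamma_ia_\tau$.
\item Otherwise, the feedback condition supplies a recurrent $j$ with $\alpha_j>0$. Attach the stacked tree below $\tau$ and take $\delta=\gamma$. Here $\gamma_i=0$, since otherwise $i$ would be recurrent.
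\end{itemize}

Choose a representative of each block, avoiding $i$ unless its block is $\{i\}$. Let $m\mapsto\bar m$ be the linear map sending $e_j$ to the unit vector of the representative of $j$. By prolonging leaves along linear arcs, we see that $\bar\alpha+k\bar\delta$ is $i$-admissible for $k\ge1$. Lemma~\ref{almost}, applied to two large consecutive values of $k$, gives $\bar\delta\in\Lambda$ and then
\begin{equation}\label{bar}
\bar\alpha-e_i\in\Lambda .
\end{equation}

Suppose first that $\alpha=e_j$ with $j$ in the block of $i$. Choosing $j$ as the representative gives $e_j-e_i\in\Lambda$, and so $j\in I$. Consequently, every block that meets $I$ lies in $I$, and its unit vectors are congruent modulo $\Lambda$. For general $\alpha$, relation \eqref{bar} and $\bar\alpha_i=0$ show that every block occurring in $\alpha$ meets $I$. So $\alpha-\bar\alpha\in\Lambda$, and $a_\tau\in\Lambda$. Thus $\Lambda$ is closed.

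Now let $\Lambda'$ be any closed lattice. For $j\in I(\Lambda')$, all yields of $j$-trees lie in $e_j+\Lambda'$. By Lemma~\ref{lin}(b), the map $h\mapsto\hat h$ preserves the property of being supported in $\Lambda'$. So does its inverse, because the map is a bijection of a finite-dimensional space after truncation at any degree. Taking $\Lambda'=\Lambda$ gives $\Lambda(P)\subseteq\Lambda$. Taking $\Lambda'=\Lambda(P)$ gives the reverse inclusion.
\end{IEEEproof}

\vspace{1em}
\noindent{\bf The degree is one.}
We may assume $r\ge1$. Discard the states outside the subsystem $I$, together with their rows, so that $I=[n]$ and $\Lambda$ contains every shift. Let $K$ be the fraction field of $\A$, and let $F=\Omega(\Lambda)$. Since $\E\subseteq\N^n$ generates $\Lambda$, the field $F$ is the fraction field of $\Omega[\Lambda]$. Both $K$ and $F$ have transcendence degree $r$, so $F/K$ is finite. We will construct a valuation of $K$ that has only one extension to $F$.

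Choose positive numbers $\nu_\tau$ that are linearly independent over $\Q$. Giving $c_\tau$ the weight $\nu_\tau$ defines a monomial valuation $\nu$ on $\R(\lambda)[[c]]$, which we extend to $\Omega$. Its value group $\Gamma$ is a finite-dimensional $\Q$-vector space. Its residue field is identified with the algebraic closure $\kk$ of $\R(\lambda)$ in $\Omega$.

For $w\in\R^n$ and a series $g$, put $v_w(g)=\inf_m(\nu([g]_m)+w\cdot m)$. Call $g$ \emph{$w$-convergent} if these numbers tend to infinity with $|m|$. Consider the open neighborhood of the origin
\[
\W=\{w\in\R^n:\ \nu_\tau+w\cdot a_\tau>0\text{ for all }\tau\}.
\]
For $w\in\W$, Lemma~\ref{lin}(a) shows that
\begin{equation}\label{near}
\psi_j\text{ is $w$-convergent and }v_w(\psi_j-y_j)>w_j .
\end{equation}
Thus $\hat h$ is $w$-convergent and $v_w(\hat h)=v_w(h)$ for every polynomial $h$. The polynomials in \eqref{sep} satisfy
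\begin{equation}\label{limit}
v_w(\hat h_N-y^m)\to\infty\qquad\text{for every }w\in\W .
\end{equation}

Fix $w\in\W$ with coordinates linearly independent over $\Q$ modulo $\Gamma$, and let $v$ be the valuation $v_w$ on $F$. Its value group is $\Gamma\oplus(w\cdot\Lambda)$ and its residue field is $\kk$. By \eqref{limit}, $v(h_N)=w\cdot m$ for large $N$. So $v|_K$ has the same value group and residue field.

Define $\chi(\gamma+w\cdot m)=\lambda\cdot m$ for $\gamma\in\Gamma$ and $m\in\Q^n$. By \eqref{Lmon}, $Lg/g\equiv\chi(v(g))$ with respect to $v$. This holds first for nonzero polynomials $g$ and then for their quotients.

Let $v'$ be \emph{any} extension of $v|_K$ to $F$. Its residue field is also $\kk$. From now on, $\equiv$ and integrality refer to $v'$. By Lemma~\ref{extend}, $L$ is bounded for $v'$. Writing a power of $g$ as $u(1+\epsilon)$ with $u\in K$ and $\epsilon\equiv0$, we get
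\begin{equation}\label{chi}
Lg/g\equiv\chi(v'(g))\qquad(g\in F^*).
\end{equation}
Put $t_\tau=c_\tau x^{a_\tau}\in F$, and define
\[
g(m)=\lambda\cdot m+\sum_\tau m_{i(\tau)}t_\tau\qquad(m\in\Q^n).
\]
This is the logarithmic derivative of $x^m$. Let $\Lambda_\Q$ be the rational span of $\Lambda$, and let $w'$ be the $\Q$-linear map on $\Lambda_\Q$ with $w'(m)=v'(x^m)$ for $m\in\Lambda$. Then \eqref{chi} gives
\begin{equation}\label{gm}
g(m)\equiv\chi(w'(m))\qquad(m\in\Lambda_\Q).
\end{equation}
So these sums of terms are integral. The next lemma shows that each term is integral.

\begin{lemma}\label{bounded}
There are a possibly empty set $S\subseteq[n]$ and, for each $i\in S$, a term $\tau_i$ in row $i$ with $v'(t_{\tau_i})=0$, such that $v'(t_\tau)>0$ for all other terms. The matrix $M=(a_{\tau_i,j})_{i,j\in S}$ is invertible.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a basis adapted to the large terms.} Put $\gamma_\tau=v'(t_\tau)=\nu_\tau+w'(a_\tau)$, and call $\tau$ \emph{large} if $\gamma_\tau\le0$. Each term defines the nonzero linear form $m\mapsto m_{i(\tau)}$ on $\Lambda_\Q$. Go through the large terms in nondecreasing order of $\gamma_\tau$, and select a term if its form is independent of those already selected. The selected terms lie in different rows. Call them $\tau_i$, $i\in S$.

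Choose $S'\subseteq[n]\setminus S$ so that the coordinates indexed by $S\cup S'$ form a basis of the dual of $\Lambda_\Q$. Let $(m^i)_{i\in S\cup S'}$ be the dual basis of $\Lambda_\Q$. For $i\in S'$, no large term occurs in $g(m^i)$. For $i\in S$, the only selected term in $g(m^i)$ is $t_{\tau_i}$. It has coefficient $1$, and no term in $g(m^i)$ has smaller value.

\emph{Step 2: counting relations among the values.} Define
\[
\mathcal R=\Bigl\{k\in\Q^\T:\sum_\tau k_\tau\gamma_\tau=0\Bigr\},\qquad U=\{m\in\Lambda_\Q:w'(m)\in\Gamma\}.
\]
The map $k\mapsto\sum_\tau k_\tau a_\tau$ sends $\mathcal R$ into $U$. It is injective because the $\nu_\tau$ are independent. The coordinate projection $U\to\Q^S$ is also injective. Indeed, if $m$ is in its kernel, then no large term occurs in $g(m)$, so \eqref{gm} gives $\lambda\cdot m=0$ and $m=0$. Hence $\dim\mathcal R\le|S|$.

Each $i\in S$ supplies a relation. If $\gamma_{\tau_i}=0$, take this equality and put $b_i=a_{\tau_i}$. If $\gamma_{\tau_i}<0$, then $g(m^i)$, being integral, contains an unselected term $\sigma_i$ with $\gamma_{\tau_i}=\gamma_{\sigma_i}$. Take this equality and put $b_i=a_{\tau_i}-a_{\sigma_i}$.

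These $|S|$ relations are independent, so they form a basis of $\mathcal R$. Therefore the matrix $M'=(b_{i,j})_{i,j\in S}$ is invertible. Moreover, no nonzero relation involves only unselected terms, so their values are nonzero and pairwise distinct. The terms of least value in $g(m^i)$ are thus $\tau_i$ alone if $\gamma_{\tau_i}=0$, and exactly $\tau_i$ and $\sigma_i$ if $\gamma_{\tau_i}<0$. In the second case, integrality gives $m^i_{i(\sigma_i)}t_{\sigma_i}/t_{\tau_i}\equiv-1$.

For $i,j\in S\cup S'$, put $J_{ij}=\sum_\tau m^i_{i(\tau)}t_\tau a_{\tau,j}$. We have shown that
\begin{equation}\label{Jred}
J_{ij}/t_{\tau_i}\equiv b_{i,j}\quad(i\in S),\qquad J_{ij}\equiv0\quad(i\in S').
\end{equation}

\emph{Step 3: the variational equation.} The forms $\omega_i=\sum_l m^i_l\,dx_l/x_l$, $i\in S\cup S'$, are a basis of the differentials of $F$ over $\Omega$. The Lie derivative along $L$ sends $\omega_i$ to $d\,g(m^i)=\sum_jJ_{ij}\omega_j$.

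For a second basis, choose $u_1,\ldots,u_r\in K$ with values linearly independent over $\Q$ modulo $\Gamma$. They are algebraically independent, and $v'$ is a monomial valuation on $\Omega(u_1,\ldots,u_r)$. The derivations $\vartheta_l=u_l\,\partial/\partial u_l$ are bounded on this field, hence on $F$ by Lemma~\ref{extend}. In the basis $\omega'_k=du_k/u_k$, the Lie derivative has the integral matrix $J'_{kl}=\vartheta_l(Lu_k/u_k)$. Writing $\omega=Z\omega'$ gives $JZ=L(Z)+ZJ'$.

Let $T$ be diagonal, with entries $t_{\tau_i}$ for $i\in S$ and $1$ for $i\in S'$. By \eqref{Jred}, the reduction of $\xi T^{-1}-T^{-1}J$ is block triangular. Its $S'$-block is $\xi\,\Id$, and its $S$-block equals $-M'$ at $\xi=0$. So its determinant is nonzero, and Lemma~\ref{det} gives $\sum_{i\in S}\gamma_{\tau_i}=0$.

Every $\gamma_{\tau_i}$ is therefore zero, and $M=M'$. If there are large terms, the first one was selected, so no value is negative. The unselected terms have nonzero values, which must then be positive.
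\end{IEEEproof}

Extend $v'$ to an algebraic closure of $\Omega(x)$, and identify $w'$ with the vector $(v'(x_i))_i$. The next lemma compares the eigenvalues of $L$ near $v'$ with those at the origin. It uses the fact that $\A$ consists of polynomials.

\begin{lemma}\label{nil}
The matrix $M+\Id$ has nonnegative entries and is nilpotent.
\end{lemma}
\begin{IEEEproof}
Its entries are exponents of monomials of $f$, so they are nonnegative.

\emph{Step 1: local coordinates.} Let $S^c=[n]\setminus S$. Since $M$ is invertible, for each $i\in S$ there is a vector $q_i\in\Q^{S^c}$ such that $e_i-q_i$ lies in the rational span of the $a_{\tau_j}$, $j\in S$. Then $w'(e_i-q_i)\in\Gamma$, so \eqref{gm} gives
\[
t_{\tau_i}\equiv\kappa_i\coloneqq\lambda\cdot q_i-\lambda_i .
\]
Let $d$ be a common denominator of the $q_i$, and fix roots $x_j^{1/d}$ for $j\in S^c$. A power of $x_ix^{-q_i}$ is a constant times a Laurent monomial in the $t_{\tau_j}$. Hence
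\[
x_i=s_ix^{q_i}(1+z_i),\qquad s_i\in\Omega^*,\quad v'(z_i)>0 .
\]
It follows that $t_{\tau_i}=\kappa_i'\prod_{j\in S}(1+z_j)^{M_{ij}}$, with $\kappa'_i\in\Omega$ and $\kappa'_i\equiv\kappa_i$.

The ring $E=\Omega[x_j^{\pm1/d},z_i: j\in S^c,\,i\in S]$ contains $\Omega[x]$ and is preserved by $L$. Choose $\epsilon>0$ such that $2\epsilon$ is at most each of the positive numbers $v'(z_i)$, $\nu(\kappa_i'-\kappa_i)$, and $v'(t_\tau)$ for unselected $\tau$. Let $v_1$ be the monomial valuation on $E$ that extends $\nu$, with $v_1(x_j)=w'_j$ and $v_1(z_i)=\epsilon$. Then $v_1\le v'$ on $E$, and $v_1(t_\tau)=v'(t_\tau)$ in its fraction field.

Expanding $Lx_j=x_jg(e_j)$ and $Lz_i=(1+z_i)g(e_i-q_i)$, we find that $L-L_0$ raises $v_1$ by at least $\epsilon$, where
\[
L_0=\sum_{j\in S^c}\lambda_jx_j\frac{\partial}{\partial x_j}+\sum_{i,j\in S}\kappa_iM_{ij}z_j\frac{\partial}{\partial z_i}.
\]
The derivation $L_0$ does not lower $v_1$.

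\emph{Step 2: the spectrum.} Let $\eta_l\in\kk$, $l\in S$, be the eigenvalues of $\diag(\kappa)M$, and put
\[
\Theta=\sum_{j\in S^c}\Q\lambda_j+\sum_{l\in S}\N\eta_l .
\]
The operator $L_0$ preserves each space of the form $x^q\cdot\{\text{forms of a fixed degree in }z\}$, with $q$ supported in $S^c$. Its eigenvalues there lie in $\Theta$. So every $h\in E$ is annihilated by $\Pi(L_0)$ for some monic polynomial $\Pi$ with roots in $\Theta$. Then $v_1(\Pi(L)h)\ge v_1(h)+\epsilon$. By iterating, we find such polynomials $\Pi$ with $v'(\Pi(L)h)$ arbitrarily large.

Let $m\in\E$, and take $h\in\A$ with $v'(h)=v(h)=w\cdot m$. If $\lambda\cdot m\notin\Theta$, then \eqref{chi} gives $v'(\Pi(L)h)=v'(h)$ for every such $\Pi$, a contradiction. Hence
\begin{equation}\label{spec}
\lambda\cdot m\in\Theta\qquad(m\in\E).
\end{equation}

\emph{Step 3: the eigenvalues.} The set $\E$ spans $\Lambda_\Q$, which projects onto $\Q^S$. By \eqref{spec}, the rational span of the $n$ elements $\lambda_j$ ($j\in S^c$) and $\eta_l$ ($l\in S$) contains all of $\lambda_1,\ldots,\lambda_n$. Comparing dimensions, each $\eta_l$ is a rational linear form in $\lambda$.

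Let $\eta_l^0$ be this form with $\lambda_j=0$ for $j\in S^c$. Then
\[
\det\bigl(\xi\,\Id+\diag(\lambda_S)M\bigr)=\prod_{l\in S}(\xi-\eta_l^0).
\]
At $\xi=0$, the left side is a nonzero multiple of $\prod_{i\in S}\lambda_i$. After relabelling, $\eta_i^0$ is thus a multiple of $\lambda_i$. Comparing traces gives $\eta_i^0=-M_{ii}\lambda_i$.

Now \eqref{spec} shows that $m_i\in-M_{ii}\N$ for all $m\in\E$. Some $m\in\E$ has $m_i>0$, so $M_{ii}<0$, which means $M_{ii}=-1$. Setting every $\lambda_i=1$ in the last display shows that $-1$ is the only eigenvalue of $M$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{nil}, the vector $u=\sum_{k\ge0}(M+\Id)^k\mathbf 1$ is nonnegative and satisfies $Mu=-\mathbf 1$. Extend it by zero outside $S$. By Lemma~\ref{bounded}, $w''=w'-\epsilon u$ lies in $\W$ for small $\epsilon>0$. Also $v'(x_j)\ge w''_j$ for all $j$.

Work in the completion of $\Omega(x)$ for $v'$, and consider the polydisc $\{Y:v'(Y_j)\ge w_j''\text{ for all }j\}$. By \eqref{near}, $\psi-\mathrm{id}$ is a strict contraction of this polydisc in its weighted maximum norm. So the polydisc contains a point $Y$ with $\psi(Y)=x$. Thus $h=\hat h(Y)$ for every polynomial $h$.

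Let $m\in\E$. By \eqref{limit} for $w''$, the polynomials $h_N$ converge to $Y^m$. They belong to $K$, so $v'(h_N)=v(h_N)=w\cdot m$ for large $N$. Therefore $v'(Y^m)=w\cdot m$. In particular every $Y_j$ is nonzero, and this equality extends to all $m\in\Lambda$.

Let $h\in\Omega[\Lambda]$. By Proposition~\ref{closed}, $\hat h$ is supported in $\Lambda$. The nonzero terms of $\hat h(Y)$ have the pairwise distinct values $\nu([\hat h]_m)+w\cdot m$. Hence $v'(h)=v_w(\hat h)=v(h)$.

So $v$ is the only extension of $v|_K$ to $F$. Its ramification index and residue degree are $1$, and Theorem~\ref{fund} gives $K=F$.
\end{IEEEproof}

For polynomials of bounded degree, algebraic independence can be replaced by a single inequation.

\begin{proposition}\label{open}
Fix a pattern satisfying the feedback condition and a degree $d$. There is a nonzero $\Phi_d\in\Z[\lambda,c]$ such that \eqref{eq:main} holds for all $P$ of degree at most $d$ whenever $\Phi_d(\lambda,c)\ne0$.
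\end{proposition}
\begin{IEEEproof}
A sum of closed lattices is closed, so it suffices to treat $P=\{p\}$ over $\C$. Differentiating the first algebraic relation among $p,Lp,\ldots$ shows that $p,\ldots,L^np$ generate the left side of \eqref{eq:main}. Hence \eqref{eq:main} says that these functions define a generically injective map on the torus with character lattice $\Lambda(\{p\})$.

There are finitely many possible supports for $p$. By quantifier elimination over $\C$, the set of $(\lambda,c)$ for which this holds for all $p$ of degree at most $d$ is constructible over $\Q$. It contains the generic points, so its complement lies in a hypersurface defined over $\Q$.
\end{IEEEproof}

\vspace{1em}
\noindent{\bf Subsystems and sign symmetry.}
We return to real systems, with local flow $\varphi_t$. A \emph{diagonal symmetry} of a subsystem $I$ is a vector $s\in(\R^*)^I$ with $s^{a_\tau}=1$ for all terms in the rows of $I$. Equivalently, coordinatewise multiplication by $s$ commutes with the flow of the subsystem. It is a \emph{sign symmetry} if $s\in\{\pm1\}^I$.

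\begin{definition}
A polynomial map $\pi:\R^n\to\R^k$ is an \emph{exact reduction} if $\pi(x)=\pi(x')$ implies $\pi(\varphi_tx)=\pi(\varphi_tx')$ for all small $t\ge0$.
\end{definition}

This includes every polynomial map that sends the solutions of \eqref{dyn} to solutions of an autonomous, locally Lipschitz differential equation.

\begin{corollary}\label{fibers}
Let \eqref{dyn} be real and generic and satisfy the feedback condition. Let $\pi$ be a polynomial map with set of components $P$. Put $I=I(\Lambda(P))$, and let $G$ be the group of diagonal symmetries of $I$ that leave $\pi$ invariant. There is a nonzero polynomial $q$ such that, for every $x$ with $q(x)\ne0$ and every $x'\in\R^n$,
\[
\pi(\varphi_tx)=\pi(\varphi_tx')\text{ for all small }t\ge0\quad\Longleftrightarrow\quad x'_I\in G\,x_I .
\]
If $\pi$ is an exact reduction, its fiber through such an $x$ is therefore $\{x':x'_I\in G\,x_I\}$.
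\end{corollary}
\begin{IEEEproof}
We have $G=\{s:s^m=1\text{ for all }m\in\Lambda(P)\}$. By analyticity, the left side holds if and only if all $L^jp$ agree at $x$ and $x'$. These polynomials lie in $\R[\Lambda(P)]$, which proves the implication from right to left.

Conversely, by Proposition~\ref{closed}, $\Lambda(P)$ has generators $m^1,\ldots,m^l\in\N^n$. By Theorem~\ref{main}, $x^{m^k}=u_k/u_0$, where $u_0\neq0$ and the $u_k$ are real polynomials in the $L^jp$. Take $q=u_0\prod_ix_i$. The left side then gives $(x')^{m^k}=x^{m^k}\ne0$ for all $k$. So $(x'_i/x_i)_{i\in I}$ has nonzero entries and belongs to $G$.
\end{IEEEproof}

To transfer a constraint set $X$ to a reduced system, $X$ must be a union of fibers. In that case only sign symmetries remain.

\begin{corollary}\label{constraint}
Under the hypotheses of Corollary~\ref{fibers}, let $X=\{x:p_1(x)\ge0,\ldots,p_l(x)\ge0\}$ be compact with nonempty interior. Let $\pi$ be an exact reduction such that $X$ is a union of its fibers. Then, outside a hypersurface, the fibers of $\pi$ are the orbits of a group of sign symmetries of \eqref{dyn}. If the polynomials $p_j$ are constant on the fibers, this group fixes each $p_j$, and so is a subgroup of the one exploited in \cite{WSKM}.
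\end{corollary}
\begin{IEEEproof}
Choose $x\in X$ with $q(x)\ne0$. Its coordinates are nonzero and its fiber is bounded. So $I=[n]$ and $G\subseteq\{\pm1\}^n$. If $p_j$ is constant on fibers, then for $s\in G$ the identity $p_j(sx)=p_j(x)$ holds on a dense set, hence everywhere.
\end{IEEEproof}

\begin{corollary}\label{rank}
Let \eqref{dyn} be real and generic, with $n\ge2$ and a strongly connected dependency graph. It has a nonconstant exact reduction with image of dimension less than $n$ if and only if the shifts $a_\tau$ do not span $\Q^n$. If they span $\Q^n$, then the time history of any nonconstant polynomial output determines every initial state outside a hypersurface, up to a sign symmetry.
\end{corollary}
\begin{IEEEproof}
Suppose that the shifts span $\Q^n$. Linear shifts have coordinate sum zero, so some term is nonlinear and all states are recurrent. If $P$ contains a nonconstant polynomial, then $\Lambda(P)$ contains all shifts and has rank $n$. In Corollary~\ref{fibers} we get $I=[n]$ and $G\subseteq\{\pm1\}^n$. This proves the last assertion. It also shows that a nonconstant exact reduction has finite generic fibers, so its image has dimension $n$.

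Suppose that the lattice $\Lambda_0$ generated by the shifts has rank less than $n$. If $f$ is linear, take $\pi=|\ell|^2$ for a complex linear eigenfunction $\ell$ of $L$. Otherwise, a closed walk with a nonlinear arc gives a nonzero vector in $\Lambda_0\cap\N^n$. By Gordan's lemma, finitely many monomials generate the $L$-invariant algebra $\R[\Lambda_0]$. They form a nonconstant exact reduction whose image has dimension at most the rank of $\Lambda_0$.
\end{IEEEproof}

\begin{remark}
These statements classify reductions of the dynamics. They do not rule out that one particular semidefinite program has a smaller optimal certificate for other reasons.
\end{remark}

\section{Illustrative examples}\label{examples}

\subsection{The Lorenz system}
Let $\sigma,\varrho,b$ in Example~\ref{lorenz} be algebraically independent. Rescale time by $s_0$ and the states by $s_1,s_2,s_3$, where the $s_i$ are algebraically independent over $\Q(\sigma,\varrho,b)$. The seven coefficients become
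\[
-s_0\sigma,\quad -s_0,\quad -s_0b,\quad \frac{s_0\sigma s_2}{s_1},\quad \frac{s_0\varrho s_1}{s_2},\quad -\frac{s_0s_1s_3}{s_2},\quad \frac{s_0s_1s_2}{s_3}.
\]
The numbers $\sigma,\varrho,b,s_0,\ldots,s_3$ are algebraic over the field they generate, so the rescaled system is generic. Rescaling does not affect \eqref{eq:main}. Hence a nonconstant polynomial $p$ and its Lie derivatives generate $\R(x_1^2,x_1x_2,x_3)$ if $p$ is invariant under $(x_1,x_2)\mapsto(-x_1,-x_2)$. Otherwise they generate $\R(x_1,x_2,x_3)$.

\subsection{Other patterns from \cite{WSKM}}
The following statements concern these patterns with generic coefficients, not the numerical values used in \cite{WSKM}.

The extended Lorenz pattern adds a state $x_4$ driven by $x_1$ and a state $x_5$ driven by $x_1$ and $x_1x_3$. These two states are not recurrent, but the feedback condition holds. The nonempty subsystems are the four sets containing $\{1,2,3\}$, and in each of them the shifts generate a lattice of index two. So the nonconstant exact reductions have exactly eight possible systems of generic fibers.

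In the 16-mode fluid pattern, row $k$ contains the monomials $x_ix_{i+k}$ and $x_ix_{k-i}$. The graph is strongly connected. Modulo the shifts we have $e_k=ke_1$ and $2e_1=0$, and the shifts generate $\{m:\sum_kkm_k\text{ even}\}$. Every nonconstant exact reduction is thus generically either injective or the quotient by $x_k\mapsto(-1)^kx_k$.

\subsection{The role of the hypotheses}
Each of the following systems violates one hypothesis, and \eqref{eq:main} fails for it.
\begin{enumerate}
\item \emph{Genericity.} In the Lorenz system with $b=2\sigma$, the polynomial $p=x_1^2-2\sigma x_3$ satisfies $Lp=-2\sigma p$.
\item \emph{Feedback.} A generic strongly connected linear system with $n\ge2$ has complex linear eigenfunctions that are not monomials.
\item \emph{Diagonal terms.} The system $\dot x_1=c_1x_2$, $\dot x_2=c_2x_1^2$ has the first integral $2c_2x_1^3-3c_1x_2^2$ for all $c_1,c_2$.
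\end{enumerate}
Continuous groups do occur in Corollary~\ref{fibers}. For $\dot x_1=\lambda_1x_1+c_1x_1^2x_2$ and $\dot x_2=\lambda_2x_2+c_2x_1x_2^2$, the map $\pi=x_1x_2$ is an exact reduction with $G=\{(s,s^{-1}):s\in\R^*\}$.

\section{Conclusions}\label{con}
For generic systems of the form \eqref{dyn} with the feedback condition, the Lie derivatives of any polynomials generate the same field as their monomials. Subsystems and diagonal symmetries therefore account for the generic fibers of all exact polynomial reductions. Any further reduction of this kind must rely on algebraic relations among the coefficients. The proof does not cover constant forcing terms or rational reduction maps, and it gives no explicit formula for the exceptional hypersurface in Proposition~\ref{open}.

\end{document}
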